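# Characterizing Potential Correlations via Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Gao, Kannan, Oh and Viswanath showed that the hypercontractivity coefficient $s(X;Y)$ of a continuous pair equals one whenever $Y$ is a non-constant function of $X$ on some part of the domain, however rare. We determine exactly which pairs receive this value, and what value a noisy rare dependence receives. On arbitrary alphabets, (i) we show that $s=1$ if and only if $X$ and $Y$ share an event, or rare events of $X$ predict events of $Y$ that are equally rare on the logarithmic scale; (ii) we prove $(1-\sigma)\sqrt{1-\mathrm{mCor}^2}/30\le 1-s\le 1-\sigma$, where $\sigma$ is obtained by conditioning $X$ on single events and mCor is maximal correlation, and we show that $(1-s)/(1-\sigma)\to1$ uniformly as $\mathrm{mCor}\to0$; and (iii) for dependence confined to a regime of probability $\alpha$, we find the optimal constant relating $1-s$ to $1-\sigma$ near the value one, and the limit of $s$ as $\alpha\to0$. The dependence on maximal correlation in (ii) has the optimal order at both ends of its range.

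## 1 Introduction

A dependence confined to a small part of a population is missed by measures that average over the population. Kim et al. [1] call such a dependence a *potential correlation*, and propose to measure it by the hypercontractivity coefficient. If $X$ and $Y$ have laws $\mu$ and $\nu$, this is

$$
s(X;Y)=\sup_{0<D(r\|\mu)<\infty}\frac{D(r_Y\|\nu)}{D(r\|\mu)},\tag{1}
$$

where $r_Y$ is the output law of the channel $P_{Y|X}$ on input law $r$. It coincides with the rate of information bottleneck [2, 3]. The main theorem of [1] says that $\sqrt s$ satisfies six axioms. Five are Rényi's. The sixth requires the value one when the dependence is deterministic on part of the domain. This gives only a sufficient condition, and it does not apply once the rare dependence is noisy.

To go further, we compare $s$ with a quantity that only conditions on events. For a set $A$ of values of $X$, write

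$$
D_A=D(P_{Y|X\in A}\|\nu),\qquad \Lambda_A=\log\frac1{\mu(A)},\qquad
\sigma(X;Y)=\sup_{0<\mu(A)<1}\frac{D_A}{\Lambda_A}.\tag{2}
$$

Taking $r=\mu(\cdot|A)$ in (1) gives $\sigma\le s$. We prove converses that do not depend on the alphabets.

For finite alphabets, Ahlswede and Gács [4] showed that $s=1$ exactly when $X$ and $Y$ share a nontrivial event, and that $s$ governs the spreading of sets in long i.i.d. sequences. The theorem of [1] shows that their criterion fails on general alphabets. Upper bounds on $s$ are known under further structure, such as hyperboundedness with a spectral gap [5], additive Gaussian noise [6], or curvature [7, 8]. Jadhav [9] studies the lower bound (2) for single points. Li and Zadik [10] derive functional inequalities from the limits of Bayesian estimation, passing through a hypothesis on all input laws carried by sets of mass at most $1/2$. Bounds in terms of sets are classical for spectral gaps [11] and mixing times [12]. To our knowledge, these works do not characterize $s=1$ by events in general, or bound $1-s$ from below as we do here.

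This paper makes three **contributions**:

- We replace the sixth axiom by a necessary and sufficient condition and show that $\sqrt s$ satisfies it (Sections 2.1 and 2.2).
- We bound $1-s$ from below by $1-\sigma$ times a factor depending only on maximal correlation. The factor tends to one as maximal correlation vanishes (Section 2.3).
- In the rare/dominant model of [1], we find the optimal factor near $s=1$ and the limiting value of $s$ (Section 2.4). Matching examples are given in Section 2.5.

## 2 Measuring potential correlations by events

Throughout, $X$ and $Y$ take values in arbitrary measurable spaces $\mathcal X$ and $\mathcal Y$, and some set $A$ has $0<\mu(A)<1$. Logarithms are natural. We write mCor for the maximal correlation of $X$ and $Y$, and recall that $\mathrm{mCor}^2\le s$ [4].

### 2.1 A two-sided axiom

Axioms 1–5 of [1] ask that a measure be defined for all non-constant pairs, lie in $[0,1]$, vanish exactly under independence, be invariant under bijections, and equal the absolute correlation for Gaussian pairs. Axiom 6 asks for the value one when a continuous pair satisfies $Y=f(X)$, with $f$ continuous and non-constant, on a set $\mathcal X_r$ of positive probability. We strengthen it as follows.

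**Axiom 6\*.** The measure equals one *if and only if* at least one of the following holds.

(a) There are sets $A,B$ with $0<\mu(A)<1$ and $\mathbf 1_A(X)=\mathbf 1_B(Y)$ almost surely.

(b) There are sets $A_n,B_n$ with $\mu(A_n)>0$ such that

$$
\mu(A_n)\to0,\qquad \mathsf P(Y\in B_n\mid X\in A_n)\to1,\qquad \frac{\log\nu(B_n)}{\log\mu(A_n)}\to1 .
$$

Axiom 6\* implies Axiom 6. Indeed, in the setting of Axiom 6 let $\nu_r(B)=\mathsf P(X\in\mathcal X_r,Y\in B)$, and choose $t>0$ such that $\{d\nu_r/d\nu\ge t\}$ has positive $\nu$-measure. Since $\nu$ has no atoms, this set contains sets $B_n$ with $0<\nu(B_n)\to0$. The sets $A_n=\mathcal X_r\cap f^{-1}(B_n)$ have $t\nu(B_n)\le\mu(A_n)\le\nu(B_n)$ and satisfy (b).

Condition (b) needs no functional relation. If $X$ is standard exponential and $Y-X$ is an independent standard normal variable, it holds with $A_n=(n,\infty)$ and $B_n=(n-\sqrt n,\infty)$.

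### 2.2 The hypercontractivity coefficient satisfies the two-sided axiom

**Theorem 1.** *The coefficient $\sqrt{s(X;Y)}$ satisfies Axioms 1–5 and Axiom 6\*.*

Axioms 1–5 are part of [1, Theorem 1]. The substance here is that (a) and (b) are the only ways to have $s=1$. The proof is in Section 3.1.

**Remark 1.** Kim et al. observe that their axioms do not distinguish $s$ from the measures built from the hypercontractivity ribbon [1, Section 2.5]. Axiom 6\* does. Let $X$ be uniform on $[0,1]$, and let $Y$ equal $X$ or an independent uniform variable with probability $1/2$ each. Convexity gives $s\le1/2$, so (a) and (b) fail. Now take the alternative joint law under which $Y=X$ is uniform on $[0,\delta]$. The ratio defining the ribbon with parameter $b>1$ is then $\log(1/\delta)/(\log(1/\delta)+b\log2)$, which tends to one as $\delta\to0$.

### 2.3 Events control the distance from one

Theorem 1 rests on the following quantitative statement, proved in Section 3.2.

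**Theorem 2.** *Let $\rho\in(0,1]$ satisfy $\mathrm{mCor}\le\rho$. Then $1-s\le1-\sigma$, and*

$$
1-s\ \ge\ \frac{(1-\sigma)^2}{50},\tag{3}
$$

$$
1-s\ \ge\ \frac{\sqrt{1-\rho^2}}{30}\,(1-\sigma).\tag{4}
$$

*If $L=\log(1/\rho)\ge2$, then also*

$$
1-s\ \ge\ \Big(1-\frac{5\log L}{L}\Big)(1-\sigma).\tag{5}
$$

Inequality (3) is a Cheeger inequality for relative entropy. By (4), its quadratic loss disappears when maximal correlation is bounded away from one. Inequality (5) covers the situation for which potential correlation was introduced: when maximal correlation is small, single events account for all of $s$ up to a vanishing error.

### 2.4 The value of a rare regime

We use the *rare/dominant model* of [1, Theorem 2], without its continuity assumption. The domain is partitioned as $\mathcal X=\mathcal X_r\cup\mathcal X_d$ with $\mu(\mathcal X_r)=\alpha\in(0,1)$, and

$$
\mathsf P(X\in A,Y\in B)=\mu(A)\nu(B)\qquad\text{for all }A\subseteq\mathcal X_d\text{ and all }B.
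$$

Thus $\mathsf P(X\in\mathcal X_r|Y)=\alpha$. For centered $v(Y)$, the conditional mean $\mathsf E[v(Y)|X]$ vanishes on $\mathcal X_d$, which gives $\mathrm{mCor}^2\le\alpha$. Put $\ell=\log(1/\alpha)$ and

$$
\psi(\alpha)=1-\max_{c\ge0}\frac{\log(1+c)}{\ell+c}.\tag{6}
$$

Differentiation shows that $\psi(\alpha)=1-1/z$, where $z>1$ solves $z\log z-z+1=\ell$. Hence

$$
\psi(\alpha)\sim\sqrt{2(1-\alpha)}\quad(\alpha\to1),\qquad 1-\psi(\alpha)\sim\frac{\log\ell}{\ell}\quad(\alpha\to0).\tag{7}
$$

**Theorem 3.** *In the rare/dominant model, if $h=1-\sigma>0$, then*

$$
\psi(\alpha)\,h\Big(1-\frac{3h\log(3/h)}{\ell}\Big)\ \le\ 1-s\ \le\ h.\tag{8}
$$

*Moreover, fix any joint law for $(X,Y)$ given $X\in\mathcal X_r$, with first marginal $\mu_r$. Then*

$$
\lim_{\alpha\to0}s(X;Y)=\tau:=\lim_{a\downarrow0}\ \sup_{A\subseteq\mathcal X_r:\ 0<\mu_r(A)\le a}\ \frac{D_A}{\log(1/\mu_r(A))},\tag{9}
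$$

*where the supremum of the empty set is zero.*

In the setting of Axiom 6 we have $\tau=1$. Formula (9) gives the limiting value for every rare regime, noisy or not. The proof is in Section 3.3.

### 2.5 The bounds are sharp

**Proposition 1.** *(i) For every $\alpha\in(0,1)$ there is a sequence of rare/dominant pairs with this $\alpha$ such that $\sigma<1$, $\sigma\to1$, and $(1-s)/(1-\sigma)\to\psi(\alpha)$.*

*(ii) There is a sequence of pairs with $\sigma<1$, $\sigma\to1$, and $1-s\le\pi^2(1-\sigma)^2$.*

Thus $\psi(\alpha)$ is the best constant in (8) for every $\alpha$, and the exponent in (3) is optimal. Taking $\alpha=\rho^2$ and using (7) shows that the terms $\sqrt{1-\rho^2}$ in (4) and $(\log L)/L$ in (5) have the optimal order. The numbers 50, 30 and 5 have not been optimized. The proof is in Section 3.4.

## 3 Proofs

Write $Tf(y)=\mathsf E[f(X)|Y=y]$ and $T^*v(x)=\mathsf E[v(Y)|X=x]$. Each operator multiplies variances by at most $\mathrm{mCor}^2$. A *density* is a nonnegative function of mean one. Let $H$ be the binary entropy function, and put

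$$
\operatorname{Ent}V=\mathsf E[V\log V]-\mathsf EV\log\mathsf EV,\qquad \varphi(u)=u\log\frac1u,\qquad j(c)=c-\log(1+c).
$$

The entropy loss of $F\ge0$ is

$$
G(F)=\operatorname{Ent}F-\operatorname{Ent}TF=\mathsf E\operatorname{Ent}(F(X)\mid Y).
$$

Both $\operatorname{Ent}$ and $G$ are positively homogeneous, and $1-s=\inf_F G(F)/\operatorname{Ent}F$. For a set of measure $a$,

$$
\operatorname{Ent}\mathbf 1_A=\varphi(a),\qquad G(\mathbf 1_A)=\mathsf E\varphi(T\mathbf 1_A)=a(\Lambda_A-D_A).\tag{10}
$$

Jensen's inequality also gives

$$
D_A\le\log\mathsf E(T\mathbf 1_A/a)^2\le\log\Big(1+\mathrm{mCor}^2\,\frac{1-a}{a}\Big).\tag{11}
$$

### 3.1 Proof of Theorem 1

Under (a), $D_A=\Lambda_A$. Under (b), data processing gives

$$
D_{A_n}\ge\mathsf P(Y\in B_n|X\in A_n)\log\frac1{\nu(B_n)}-\log2=(1-o(1))\Lambda_{A_n}.
$$

In both cases $\sigma=1$, so $s=1$.

Conversely, suppose $s=1$. By (3), whose proof below does not use Theorem 1, we have $\sigma=1$. By (10), there are sets $A_n$ of measure $a_n\in(0,1)$ such that $p_n=T\mathbf 1_{A_n}$ satisfies $\mathsf E\varphi(p_n)=h_n\varphi(a_n)$ with $h_n\to0$. Pass to a subsequence with $a_n\to a$.

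*Case $a=0$.* Here $\mathsf E[\log(1/p_n(Y))\mid X\in A_n]=h_n\log(1/a_n)$. Choose $\varepsilon_n\downarrow0$ with $h_n/\varepsilon_n\to0$, and let $B_n=\{p_n\ge a_n^{\varepsilon_n}\}$. Markov's inequality gives

$$
\mathsf P(Y\notin B_n|X\in A_n)\le h_n/\varepsilon_n,\qquad \nu(B_n)\le a_n^{1-\varepsilon_n}.
$$

The first bound also gives $\nu(B_n)\ge(1-o(1))a_n$. Hence (b) holds.

In the remaining cases take $B_n=\{p_n>1/2\}$. Since $u(1-u)\le\varphi(u)\le1-u$ on $[0,1]$,

$$
\delta_n:=\mathsf P(\mathbf 1_{A_n}(X)\ne\mathbf 1_{B_n}(Y))=\mathsf E\min(p_n,1-p_n)\le2\mathsf E\varphi(p_n)\le2h_n(1-a_n).
$$

Note that any sets $A'_n,B'_n$ satisfy (b) if $0<\mu(A'_n)\to0$ and their indicators disagree with probability $o(\mu(A_n'))$.

*Case $a=1$.* This observation applies to the complements of $A_n$ and $B_n$.

*Case $0<a<1$.* We intersect almost invariant sets, a device from ergodic theory [13]; compare also [14]. Along a subsequence, $\mathbf 1_{A_n}$ and $\mathbf 1_{B_n}$ converge weakly in $L^2$ to functions $u$ and $v$. Since $\delta_n\to0$, we have $u(X)=v(Y)$ almost surely. If $u$ is not constant, suitable level sets of $u$ and $v$ give (a).

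Otherwise $u=a$, so $\mu(S\cap A_n)\to a\mu(S)$ for every set $S$. Given $m$, we can therefore choose $n_1<\dots<n_m$ successively so that $\delta_{n_i}\le(a/2)^m/m^2$, and so that intersecting with $A_{n_i}$ multiplies the measure of the preceding intersection by a factor in $[a/2,(1+a)/2]$. Put $A'_m=\bigcap_iA_{n_i}$ and $B'_m=\bigcap_iB_{n_i}$. Then

$$
(a/2)^m\le\mu(A'_m)\le\big((1+a)/2\big)^m,
$$

and the two indicators disagree with probability at most $\mu(A'_m)/m$. Hence (b) holds. ∎

### 3.2 Proof of Theorem 2

Put $h=1-\sigma$. We may assume $h>0$. The proof uses only the two hypotheses

$$
G(\mathbf 1_A)\ge h\operatorname{Ent}\mathbf 1_A\ \text{ for all }A,\qquad \mathrm{mCor}\le\rho.\tag{12}
$$

They control the entropy loss of densities that are far from constant (Lemma 2). An optimizer of (1) need not be far from constant. The main step is that a suitable power of it is, and that this power still loses little entropy (Lemma 3).

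#### 3.2.1 Reduction to finite alphabets

Fix a density $f$ with $0<\operatorname{Ent}f<\infty$. Take refining finite partitions of $\mathcal X$ and of $\mathcal Y$ whose limiting $\sigma$-fields make $f$ and $Tf$ measurable. Quantize $X$ and $Y$ by the $n$-th partitions and discard null cells. Then, with probability $1/n$, replace the quantized $Y$ by an independent copy.

The resulting pair has strictly positive joint probabilities. By data processing, it satisfies (12) with the same $h$ and $\rho$. Let $s_n$ be its coefficient, $f_n$ the cell average of $f$, and $g_n$ the corresponding output density. Martingale convergence gives $f_n\to f$ and $g_n\to Tf$ in $L^1$. By Fatou's lemma and Jensen's inequality,

$$
\operatorname{Ent}Tf\le\liminf_n\operatorname{Ent}g_n\le\big(\sup_ns_n\big)\operatorname{Ent}f .
$$

It therefore suffices to treat finite pairs with strictly positive joint probabilities that satisfy (12). We may also assume $s>0$, since the bounds are trivial otherwise.

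#### 3.2.2 Lower bounds on the entropy loss

For a bounded variable $V\ge0$, let

$$
R(V)=\int_0^\infty\varphi(\mathsf P(V>t))\,dt .
$$

This is the cumulative residual entropy [15]. For a density it is the channel simulation divergence of Goc and Flamich [16], who showed that it exceeds relative entropy by at most a logarithmic term. We need that comparison in the following form.

**Lemma 1.** *If $v=\mathsf EV>0$, then $v\,j(R(V)/v)\le\operatorname{Ent}V\le R(V)$.*

*Proof.* The upper bound follows from $V=\int_0^\infty\mathbf 1_{\{V>t\}}dt$, since Ent is convex and homogeneous. For the lower bound take $v=1$, and let $V^*$ be the decreasing rearrangement of $V$ on $(0,1)$. Since $\varphi(a)=\int_0^a(\log(1/u)-1)\,du$, we have $\int_0^1V^*(u)\log(1/u)\,du=1+R(V)$. With $\theta=1/(1+R(V))$, Gibbs' inequality gives

$$
\operatorname{Ent}V\ge\int_0^1V^*(u)\log(\theta u^{\theta-1})\,du=j(R(V)).\qquad∎
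$$

Apply (12) to the level sets of a function $U\ge0$ and integrate. With Lemma 1, this gives

$$
h\operatorname{Ent}U\le hR(U)\le\mathsf E\,R(U(X)\mid Y).\tag{13}
$$

**Lemma 2.** *Let $F$ be a density, $\beta=\mathsf E\sqrt F$, and $S\subseteq\mathcal X$. Then*

1. *$G(F)\ge j(h\operatorname{Ent}F)$;*
2. *$G(F)\ge-\log\big(\beta^2+\rho^2(1-\beta^2)\big)\ge(1-\rho^2)(1-\beta^2)$;*
3. *$G(F)\ge G(F\mathbf 1_S)-H(\mathsf E[F\mathbf 1_S])$.*

*Proof.* In each part we bound the entropy conditionally on $Y$, and then apply Jensen's inequality under the probability measure $TF\,d\nu$.

For 1, use Lemma 1, the fact that $j$ is convex and increasing, and (13).

For 2, Jensen's inequality gives $\operatorname{Ent}V\ge-v\log\big((\mathsf E\sqrt V)^2/v\big)$, where $v=\mathsf EV$. Hence $G(F)\ge-\log\mathsf E(T\sqrt F)^2$. Finally, $\mathsf E(T\sqrt F)^2\le\beta^2+\rho^2(1-\beta^2)$.

For 3, variables $U,V\ge0$ with disjoint supports and means $u,v$ satisfy

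$$
\operatorname{Ent}(U+V)=\operatorname{Ent}U+\operatorname{Ent}V-(u+v)H\big(u/(u+v)\big).
$$

Drop $\operatorname{Ent}V$ and use the concavity of $H$. ∎

Since $e^x\ge1+x+x^2/2$ for $x\ge0$, we have $j(t+\sqrt{2t})\ge t$. So part 1 implies, with $G=G(F)$,

$$
h\operatorname{Ent}F\le G+\sqrt{2G},\qquad h\operatorname{Ent}F\le G+\log(2+2G).\tag{14}
$$

The second bound follows by inserting the first into $h\operatorname{Ent}F\le G+\log(1+h\operatorname{Ent}F)$.

#### 3.2.3 Powers of an optimizer

We start from a known alternative, used for example in [7, 8]. There are a non-constant real function $w$ on $\mathcal X$ and a real function $w'$ on $\mathcal Y$ with

$$
T^*w'=s\,w,\tag{15}
$$

of one of two kinds:

- (I) $s=\mathrm{mCor}^2$, $\mathsf Ew=0$, and $w'=Tw$.
- (II) $f=e^w$ is a density, $\operatorname{Ent}Tf=s\operatorname{Ent}f$, and $w'=\log Tf$.

Indeed, if $s=\mathrm{mCor}^2$, take a top eigenfunction of $T^*T$ on centered functions. Otherwise $s>\mathrm{mCor}^2$. By Taylor expansion, the upper limit of $\operatorname{Ent}Tf/\operatorname{Ent}f$ as $f\to1$ is $\mathrm{mCor}^2$, so by compactness $s$ is attained at a non-constant density $f$.

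Positivity of the joint law gives $Tf>0$. If $f(x)=0$, raising $f(x)$ to $\varepsilon$ changes $\operatorname{Ent}f$ by $\mu(x)\varepsilon\log\varepsilon+O(\varepsilon)$ and $\operatorname{Ent}Tf$ by $O(\varepsilon)$. This contradicts optimality, so $f>0$. Differentiating $\operatorname{Ent}Tf-s\operatorname{Ent}f$ in $f(x)$ now gives (15).

Call $k$ *admissible* if $k\ne0$ in case (I), or if $k\notin[0,1]$ in case (II). In both cases $w$ takes both signs. By continuity, for every $N>1$ there is an admissible $k$ of each sign with $\mathsf Ee^{kw}=N$. We test (15) against $e^{kw}$, in the spirit of Moser's use of powers of a solution as test functions.

**Lemma 3.** *If $k$ is admissible, $N=\mathsf Ee^{kw}$ and $F=e^{kw}/N$, then*

$$
G(F)\le(1-s)(\operatorname{Ent}F+\log N).
$$

*Proof.* The map $u\mapsto e^{ku}$ is convex, and so is $u\mapsto u^k$ for $k\notin[0,1]$. In either case, conditional Jensen gives $\mathsf Ee^{kw'}\le N$. By the Gibbs variational inequality and (15),

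$$
\begin{aligned}
\operatorname{Ent}TF&\ge\mathsf E[TF\cdot kw']-\log\mathsf Ee^{kw'}\\
&\ge s\,\mathsf E[F\cdot kw]-\log N\\
&=s(\operatorname{Ent}F+\log N)-\log N .
\end{aligned}
$$

Subtract this from $\operatorname{Ent}F$. ∎

Below, $F$ is the density of Lemma 3, $D=\operatorname{Ent}F$ and $G=G(F)$.

#### 3.2.4 Proof of (3) and (4)

Take $N=10$, and choose the sign of $k$ so that $\mu(kw\le0)\ge1/2$. On this set $F\le1/10$, so $\frac12\mathsf E|F-1|\ge0.45$. Pinsker's inequality gives $D\ge0.405$. Cauchy–Schwarz applied to $|\sqrt F-1|(\sqrt F+1)$ gives $\sqrt{1-\beta^2}\ge0.45$.

The function $j(c)/c^2$ decreases, and $j(c)/(c+\log10)$ increases. Hence Lemmas 2 and 3 give

$$
1-s\ge\frac{j(hD)}{D+\log10}\ge h^2\,\frac{j(0.405)}{0.405+\log10}\ge\frac{h^2}{50}.
$$

Next, (14) gives $G/D\ge h\sqrt G/(\sqrt G+\sqrt2)$, and Lemma 2 gives $\sqrt G\ge0.45\sqrt{1-\rho^2}$. Therefore

$$
1-s\ge\frac{D}{D+\log10}\cdot\frac GD\ge\frac{0.405}{0.405+\log10}\cdot\frac{0.45}{0.45+\sqrt2}\,h\sqrt{1-\rho^2}\ge\frac{h\sqrt{1-\rho^2}}{30}.
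$$

#### 3.2.5 Proof of (5)

For $2\le L\le11$, the right side of (5) is negative. So let $L>11$. If $s\le\rho^{1/4}$, then $s\le4/L$ and (5) follows. Otherwise $s>\rho^{1/4}\ge4\rho^2$, and we are in case (II). Put $g=Tf$, and choose $k>1$ with $\mathsf Ef^k=N=L$. We claim that

$$
\mathsf E(kw)_+^2\le16L\rho^2/s^2.\tag{16}
$$

If $k\le2$, then $sw=T^*\log g\le2T^*(\sqrt g-\mathsf E\sqrt g)$, because $\mathsf E\sqrt g\le1$. Since $\operatorname{Var}\sqrt g\le1$, we get $\mathsf Ew_+^2\le4\rho^2/s^2$, which implies (16).

If $k>2$, note that $u\log u-u+1$ is at least $(u-1)^2/2$ for $u\le1$, and at least $(\log u)^2/2$ for $u\ge1$. Bernoulli's inequality gives $(f-1)_+\le(2/k)f^{k/2}$. Therefore

$$
s\operatorname{Ent}f=\operatorname{Ent}g\le\operatorname{Var}g\le\rho^2\operatorname{Var}f\le\rho^2\big(2\operatorname{Ent}f+4L/k^2\big).
$$

As $s\ge4\rho^2$, it follows that $\mathsf E(kw)_+^2\le2k^2\operatorname{Ent}f\le16L\rho^2/s$. This proves (16).

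Let $S=\{kw>1\}$. By (16) and $L>11$, we have $\mu(S)\le16L\rho^{3/2}\le\rho$. Off $S$ we have $F\le e/L$, so $m=\mathsf E[F\mathbf 1_S]\ge1-e/L$. By Cauchy–Schwarz, the density $F\mathbf 1_S/m$ has $\beta^2\le\mu(S)$. Parts 3 and 2 of Lemma 2 give

$$
G\ge m\log\frac1{\rho+\rho^2}-\log2\ge L-e-2\log2\ge\frac L2 .
$$

Finally, by Lemma 3 and (14),

$$
\frac{1-s}{h}\ge\frac{G}{hD+\log L}\ge1-\frac{\log(2+2G)+\log L}{G}\ge1-\frac{2\log(2+L)+2\log L}{L}\ge1-\frac{5\log L}{L}.\qquad∎
$$

### 3.3 Proof of Theorem 3

The reduction of Section 3.2.1 preserves the model and the value of $\alpha$ if the partitions refine $\{\mathcal X_r,\mathcal X_d\}$. So for the lower bound in (8) we may work in the setting of Section 3.2.3.

For $x\in\mathcal X_d$, equation (15) reads $sw(x)=\mathsf Ew'$, and $\mathsf Ew'\le0$ in both cases. Apply Lemma 3 with $k>0$ and $N=2/h$. Then $F\le1/N$ on $\mathcal X_d$. Put $U=F\mathbf 1_{\mathcal X_r}$, and let $m=\mathsf EU\ge1-1/N\ge1/2$. We have

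$$
\operatorname{Ent}F\le\mathsf E[U\log U]\le\operatorname{Ent}U,\qquad G(F)\ge G(U)-H(1/N),\tag{17}
$$

the last bound by part 3 of Lemma 2.

Let $V_y$ have the law of $U(X)$ given $Y=y$ and $X\in\mathcal X_r$, and let $v_y=\mathsf EV_y$. Since $\mathsf P(X\in\mathcal X_r|Y)=\alpha$,

$$
\operatorname{Ent}(U|Y=y)=\alpha(\ell v_y+\operatorname{Ent}V_y),\qquad R(U|Y=y)=\alpha(\ell v_y+R(V_y)).\tag{18}
$$

By (6), $\ell+j(c)\ge\psi\cdot(\ell+c)$ for all $c\ge0$, where $\psi=\psi(\alpha)$. So Lemma 1 shows that the first quantity in (18) is at least $\psi$ times the second. Averaging over $y$ and using (13), we obtain

$$
G(U)\ge\psi h\operatorname{Ent}U,\qquad G(U)\ge m\ell\ge\ell/2 .
$$

Together with Lemma 3 and (17), these give

$$
1-s\ge\psi h\,\frac{G(U)-H(1/N)}{G(U)+\psi h\log N}\ge\psi h\Big(1-\frac{2\big(H(h/2)+h\log(2/h)\big)}{\ell}\Big).
$$

Since $H(u)\le u\log(e/u)$, we have $H(h/2)+h\log(2/h)\le\frac32h\log(3/h)$. This proves (8).

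For (9), note that (8) gives $0\le s-\sigma\le1-\psi(\alpha)+4/\ell$, which also holds when $\sigma=1$. The right side tends to zero, so it suffices to show that $\sigma\to\tau$. Let

$$
\sigma_r=\sup_{A\subseteq\mathcal X_r,\ \mu_r(A)>0}\frac{D_A}{\ell+\log(1/\mu_r(A))}\le\sigma .
$$

For any set $A$ of measure $a$, convexity of divergence gives $aD_A\le\sigma_r\,\varphi(\mu(A\cap\mathcal X_r))$. If $a\le1/e$, this is at most $\sigma_r\varphi(a)$, since $\varphi$ increases on $[0,1/e]$. If $a>1/e$, then (11) gives $D_A\le e\alpha\Lambda_A$. Hence $\sigma_r\le\sigma\le\max(\sigma_r,e\alpha)$.

Sets with $\mu_r(A)\to0$ show that $\sigma_r\ge\tau$ for every $\ell$. For fixed $a$, sets with $\mu_r(A)>a$ have $D_A\le\log(1/a)$, so they contribute at most $\log(1/a)/\ell$ to $\sigma_r$. Letting $\ell\to\infty$ and then $a\to0$ gives $\limsup\sigma_r\le\tau$. ∎

### 3.4 Proof of Proposition 1

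**Part (i).** Let $c>0$ attain the maximum in (6), and put $\lambda=c/(1+c)$. Let $Y$ take values in $[0,n]$, with $\mathsf P(Y>y)=e^{-\lambda y}/2$ for $0\le y<n$. Thus $Y$ has atoms at $0$ and $n$, and density $\lambda e^{-\lambda y}/2$ between them. Let $Z$ be an independent standard exponential variable. Independently of both, set $X=Y+Z$ with probability $\alpha$ and $X=-1$ otherwise. This is a rare/dominant pair with $\mathcal X_d=\{-1\}$. All limits below are as $n\to\infty$ with $\alpha$ fixed.

*Upper bound on $1-s$.* Let $F_0(x)=e^{\lambda x}\mathbf 1_{[n-\sqrt n,n]}(x)$. For $y=n-t$ with $0\le t\le\sqrt n$, we have $F_0(y+Z)=e^{\lambda y}e^{\lambda Z}\mathbf 1_{\{Z\le t\}}$. The mean and entropy of $e^{\lambda Z}\mathbf 1_{\{Z\le t\}}$ are bounded in $t$, and tend to $1+c$ and $(1+c)j(c)$ as $t\to\infty$. For $y=n-\sqrt n-t$ with $t>0$, the mean and entropy of $F_0(y+Z)$ are $O(e^{\lambda y}(1+t)e^{-(1-\lambda)t})$. Integration over $y$ gives

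$$
\mathsf EF_0(Y+Z)\sim\frac{c\sqrt n}2,\qquad \mathsf E\operatorname{Ent}(F_0(Y+Z)\mid Y)\sim\frac{c\sqrt n}2\,j(c).
$$

Let $F$ be the density proportional to $F_0$. The first identity in (18) gives $G(F)\to\ell+j(c)$. On its support, $\log F=\lambda n+O(\sqrt n)$. Hence

$$
1-s\le\frac{\ell+j(c)+o(1)}{\lambda n}.\tag{19}
$$

*Lower bound on $1-\sigma$.* Let $A$ have measure $a\in(0,1)$. By (11),

$$
\Lambda_A-D_A\ge(1-\alpha)(1-a)\ge\frac{(1-\alpha)\Lambda_A}{1+\Lambda_A}.
$$

So sets with $\Lambda_A\le n^{2/3}$ have $1-D_A/\Lambda_A\ge(1-\alpha)/(1+n^{2/3})$, which is of larger order than $1/n$. For large $n$, this covers every set containing $-1$.

Now let $A\subseteq[0,\infty)$ have $\Lambda_A>n^{2/3}$. Put

$$
p(y)=\mathsf P(y+Z\in A)=e^y\int_y^\infty\mathbf 1_A(x)e^{-x}dx,\qquad b=\mathsf Ep(Y)=a/\alpha .
$$

For $y\in[0,n]$, we have $p\ge p(y)/e$ on $[y-1,y]$, and this interval has $\nu$-measure at least $\lambda e^{-\lambda y}/2$. Thus $p(y)\le(2e/\lambda)e^{\lambda y}b$. It follows, uniformly in $A$ and for large $n$, that

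$$
D_A\le\lambda n+O(1),\qquad p\le e^{-c}\ \text{ on }[0,\sqrt n].\tag{20}
$$

Let $Q(u)=\varphi(u)+u$ and $\eta(y)=\min(y/\sqrt n,1)$. The set $\{y\ge0:p(y)>0\}$ is an interval starting at $0$. On it, $\eta Q(p)$ is locally Lipschitz. Since $p'\le p$ and $Q'(u)=\log(1/u)\ge0$, its derivative is almost everywhere at most the nonnegative function

$$
I=\eta\varphi(p)+n^{-1/2}Q(p).
$$

Also, $\eta Q(p)$ vanishes at $0$ and beyond that interval. Hence $\eta(y)Q(p(y))\le\int_0^yI$ for every $y$, and

$$
\lambda\,\mathsf E[\eta Q(p)]\le\int_0^nI(y)\,\lambda\mathsf P(Y>y)\,dy\le\mathsf EI(Y).
$$

Where $\eta<1$, the second bound in (20) gives $\lambda Q(p)\le\varphi(p)$. Adding this inequality with weight $1-\eta$ yields $(\lambda-n^{-1/2})\mathsf EQ(p)\le\mathsf E\varphi(p)$. Since $\mathsf EQ(p)=\mathsf E\varphi(p)+b$, we get $\mathsf E\varphi(p)/b\ge c-o(1)$.

As $T\mathbf 1_A=\alpha p$, identity (10) gives $\Lambda_A-D_A=\ell+\mathsf E\varphi(p)/b\ge\ell+c-o(1)$. Combining this with the first bound in (20), we conclude that

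$$
1-\sigma\ge\frac{\ell+c-o(1)}{\lambda n}.\tag{21}
$$

By (19) and (21), $\limsup(1-s)/(1-\sigma)\le(\ell+j(c))/(\ell+c)=\psi(\alpha)$. Since $s\to1$, inequality (3) gives $\sigma\to1$. Then (8) supplies the matching lower limit.

**Part (ii).** Let $X$ be uniform on $\mathbb Z/n\mathbb Z$ with $n\ge3$, and let $Y-X$ be an independent fair bit. The character $e^{2\pi ix/n}$ shows that $\mathrm{mCor}\ge\cos(\pi/n)$, so $1-s\le\pi^2/n^2$. For every nonempty proper set $A$, the function $T\mathbf 1_A$ equals $1/2$ at two or more points. Thus $G(\mathbf 1_A)\ge(\log2)/n$, while $\operatorname{Ent}\mathbf 1_A\le1/e$. Hence $1-\sigma\ge1/n$ and $1-s\le\pi^2(1-\sigma)^2$. Finally, $\sigma\to1$ by (3). ∎

## References

[1] H. Kim, W. Gao, S. Kannan, S. Oh and P. Viswanath, "Discovering potential correlations via hypercontractivity," arXiv:1709.04024, 2017.

[2] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

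[3] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[4] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[5] L. Gao and L. Wang, "Quantum entropy contraction and factorization from hypercontractivity," arXiv:2609.20753, 2026.

[6] B. Klartag and O. Ordentlich, "The strong data processing inequality under the heat flow," arXiv:2406.03427, 2024.

[7] P. Caputo, F. Münch and J. Salez, "Entropy and curvature: beyond the Peres–Tetali conjecture," arXiv preprint, 2024.

[8] P. Caputo and J. Salez, "Entropy factorization via curvature," arXiv:2407.13457, 2024.

[9] S. Jadhav, "Retention profiles and KL contraction bounds in finite Markov chains," arXiv:2606.27073, 2026.

[10] S. Li and I. Zadik, "Functional inequalities from the fundamental limits of Bayesian estimation," arXiv:2611.05831, 2026.

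[11] G. Lawler and A. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, 1988.

[12] R. Montenegro, "Duality and evolving set bounds on mixing times," arXiv:math/0607031, 2006.

[13] V. F. R. Jones and K. Schmidt, "Asymptotically invariant sequences and approximate finiteness," *Amer. J. Math.*, vol. 109, 1987.

[14] L. Miclo, "On hyperboundedness and spectrum of Markov operators," *Invent. Math.*, vol. 200, 2015.

[15] M. Rao, Y. Chen, B. C. Vemuri and F. Wang, "Cumulative residual entropy: a new measure of information," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[16] D. Goc and G. Flamich, "On channel simulation with causal rejection samplers," in *Proc. IEEE ISIT*, 2024.
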